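\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]

\newcommand{\F}{\mathcal{F}_{r,n}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ln}{\mathbb{L}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step-#1:} \textit{#2}}

\title{A Rounding Based Convergence Proof\\ for a Spatial Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence of neural network regression is usually proved with the machinery of empirical processes. Thakur (2024) used symmetrization, entropy integrals and general sieve theorems to study a localized network with two hidden layers for lattice data. This article derives both the consistency and the convergence rate of that estimator from one application of Hoeffding's inequality to rounded networks. For consistency we round a single hidden unit, and two of the three original assumptions become unnecessary. For the rate we round the whole network and complete a square. This gives the rate as originally stated when the VC dimension in its hypothesis is a constant. If that dimension may grow freely, the stated rate is false. Our proof then gives a corrected rate, which an example shows to be sharp up to a logarithmic factor.
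\end{abstract}

\section{Introduction}

Neural networks are now a common tool for regression on spatial data, and their large sample theory has grown with their use. For independent data, \cite{barron} has bounded the risk of shallow networks by discretizing their weights. \cite{schmidt} has obtained rates for deep networks from a covering at a single scale, and \cite{li} contains a recent oracle inequality of the same type. \cite{shen} has proved consistency and a rate for one hidden layer under a fixed design. Another line of work measures a network by the norms of its weights \cite{bartlett,bm,golowich}, and leads to error bounds that hardly depend on the width \cite{taheri,zhanxia}.

On the spatial side, \cite{zhandatta} has studied networks trained by generalized least squares. Thakur \cite{thakur} has proposed a localized deep neural network with two hidden layers (2-DNN), which predicts the response at a site from the data in a growing neighborhood. With $n$ replicates, $o(n^{\psi})$ neighbors and width $o(n^{\beta})$, where $\psi+\beta<1$, the main results of \cite{thakur} are consistency (Theorem~2 there) and an estimation error of order $(n^{\psi+\beta-1}\log n)^{1/2}$ (Theorem~3 there).

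Those proofs follow \cite{shen}. They combine symmetrization, Dudley's entropy integral, covering bounds from \cite{ab}, the sieve consistency theorem of \cite{ww} and the rate theorem \cite[Theorem~3.4.1]{vw}. Three questions remain.
\begin{itemize}[leftmargin=6em]
\item[Question-1] \textit{Can both results be derived from one elementary inequality?}
\item[Question-2] \textit{Why is $\psi+\beta<1$ enough for consistency, when it allows far more than $n$ weights?}
\item[Question-3] \textit{The hypotheses mention a Vapnik--Chervonenkis (VC) dimension $\nu$, but the rate does not. What is the rate if $\nu$ grows with $n$?}
\end{itemize}
We answer the first question with Lemma~\ref{lem:main}, which is Hoeffding's inequality and a union bound. For the second, the constraint on the output weights reduces the problem to a single unit of the second hidden layer, and one unit has only $o(n^{\psi+\beta})$ weights. For the third, the rate is bounded in terms of the smaller of $\nu$ and the number of weights, and it can be slower than the one stated in \cite{thakur}. The ingredients are classical, and we credit them in Section~\ref{sec:compare}.

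Section~\ref{sec:local} describes the model and the estimator. Section~\ref{sec:asym} states the theorems. Section~\ref{sec:result} compares the proof with earlier ones and relaxes the boundedness conditions. The proofs are in the appendices. Appendices~\ref{app:conv} and~\ref{app:rate} contain the entire argument for the two main results.

\section{Methodology}

\subsection{Localized DNN}\label{sec:local}

We recall the setting of \cite{thakur} in two parts, first the data and then the network.

\subsubsection{Spatial Sampling Regions}

A response $Y$ and a fixed number $p$ of covariates are observed on a lattice inside a region $\lambda_n\mathcal{R}_0\subset\R^d$, in $n$ independent and identically distributed replicates. Fix a site $\mathbf{s}$ and $\Gamma_n$ neighboring sites. In replicate $t$, let $Y_t$ be the response at $\mathbf{s}$, and let $Z_t\in\R^q$, $q=(p+1)\Gamma_n$, list the responses and covariates of the neighbors. (Adding the covariates at $\mathbf{s}$ only replaces $q$ by $q+p$.) The model is
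\begin{equation}\label{eq:model}
Y_t=f_0(Z_t)+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
with error variance $\sigma^2$. The coordinates of $Z_t$ may be dependent in any way. The geometry enters only through $q$, so bounded and unbounded regions are treated together.

\subsubsection{Spatial DNN}

Let $r\ge1$ and $V_1,V_2>1$, all of which may depend on $n$. A \emph{unit} is a function
\begin{equation}\label{eq:unit}
u(z)=\tanh\Big(\mu_0+\sum_{j=1}^r\mu_j\tanh\Big(\upsilon_{j0}+\sum_{k=1}^q\upsilon_{jk}z_k\Big)\Big),
\qquad \sum_{j=0}^r|\mu_j|\le V_2,\quad \max_j\sum_{k=0}^q|\upsilon_{jk}|\le V_1 .
\end{equation}
The 2-DNN class of \cite[equation~(6)]{thakur} is
\begin{equation}\label{eq:class}
\F=\Big\{\vartheta_0+\sum_{i=1}^r\vartheta_iu_i:\ u_1,\dots,u_r\text{ are units},\ \sum_{i=0}^r|\vartheta_i|\le V_2\Big\}.
\end{equation}
Here every unit has its own first layer, and we call the class \emph{unshared}. Algorithm~1 of \cite{thakur} fits the \emph{shared} subclass, in which all units have the same weights $\upsilon_{jk}$. Our results cover both. The number of weights is
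\[
W=r^2(q+2)+2r+1\quad\text{(unshared)},\qquad W=r^2+r(q+3)+1\quad\text{(shared)}.
\]

\begin{ass}\label{ass:model}
We have $E(\epsilon_t\mid Z_t)=0$ and $|\epsilon_t|\le K$ for some $0<K\le2V_2$. The coordinates of $Z_t$ are uniformly bounded.
\end{ass}

This spells out the standing conventions of \cite{thakur}. Centering given the inputs is what the population criterion in equation~(4) there expresses. The response is assumed there, after equation~(6), to be bounded by $\min\{V_1,V_2\}$, so we may take $K=2\lVert Y_t\rVert_\infty$. The input space is taken to be compact in Appendix~A there. For a given field and site $K$ is a constant, but we allow it to depend on $n$.

We identify a function $f$ with the vector $(f(Z_t))_{t\le n}$, and write $\ip{f}{g}=n^{-1}\sum_tf_tg_t$ and $\nn{f}^2=\ip{f}{f}$. The empirical loss is $\Ln(f)=\nn{Y-f}^2$. For an estimator $\hat f_n\in\F$ and any approximant $\pi_{r,n}f_0\in\F$, the optimization error and the approximation error are
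\[
\zeta_n=\Ln(\hat f_n)-\inf_{f\in\F}\Ln(f),\qquad a_n=\nn{\pi_{r,n}f_0-f_0}.
\]
As in \cite[Section~2.1.2]{thakur}, calling $\hat f_n$ a \emph{sieve estimator} means that $\zeta_n$ and $a_n$ tend to zero in probability. The symbol $\zeta_n$ is not defined in Theorem~3 of \cite{thakur}. We read it as the optimization error, which is called $\Xi_n$ earlier in that paper.

\subsection{Asymptotic Analysis}\label{sec:asym}

The first part of this section treats existence, consistency and the rate, numbered as in \cite{thakur}. The second part shows that the rate cannot be improved in general.

\subsubsection{Asymptotic Convergence}

\begin{theorem}[Existence]\label{thm:exist}
There is a measurable estimator $\hat f_n\in\F$ with $\zeta_n=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

The two main results of \cite{thakur} are stated under the following conditions.
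\begin{itemize}[leftmargin=3.5em]
\item[A2.1] $\Gamma_n=o(n^\psi)$ and $r=o(n^\beta)$ with $0<\psi+\beta<1$, and $V_1V_2=o(\sqrt{\log n})$. Also $\lambda_n=o(n)$ and $V_2\sqrt{\sigma^2+1}\ll r^2$.
\item[A2.2] $\F$ has VC dimension $\nu$ and an envelope bounded by $\min\{V_1,V_2\}$.
\item[A2.3] The covering numbers satisfy $\log\mathcal{N}(\varphi,\F,\lVert\cdot\rVert)\le\nu C\varphi^{-d}$.
\end{itemize}
As usual, the VC dimension of a class of functions is that of the subgraphs $\{(z,y):y<f(z)\}$. Our finite sample bounds require only Assumption~\ref{ass:model} and
\begin{equation}\label{eq:large}
n\ge\max\Big\{2,\,r,\,q,\,V_1,\,V_2,\,\max_{t,k}|Z_{tk}|\Big\},
\end{equation}
which holds for large $n$ under (A2.1). They are written in terms of
\[
\kappa(m)=K\sqrt{\frac{20\,m\log n}{n}} .
\]

\begin{theorem}[Convergence]\label{thm:conv}
Let $w=r(q+2)+2$. Under Assumption~\ref{ass:model} and \eqref{eq:large}, with probability at least $1-2/n$,
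\begin{equation}\label{eq:slow}
\nn{\hat f_n-f_0}^2\le a_n^2+\zeta_n+4V_2\big(\kappa(w)+K/n\big).
\end{equation}
In particular, under (A2.1) every sieve estimator satisfies $\nn{\hat f_n-f_0}\to0$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Theorem~\ref{thm:conv} contains Theorem~2 of \cite{thakur}, and it uses neither (A2.2) nor (A2.3). The next theorem gives the rate.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let $\nu$ be the VC dimension of $\F$. Under Assumption~\ref{ass:model} and \eqref{eq:large}, with probability at least $1-2/n$,
\begin{equation}\label{eq:fast}
\nn{\hat f_n-f_0}\le a_n+\sqrt{\zeta_n}+2\kappa\big(\min\{\nu,W\}\big)+2\sqrt{K/n}.
\end{equation}
In particular, suppose that (A2.1) holds and $\zeta_n=\OP(a_n^2)$. If $\nu$ is a constant, or more generally if $K^2\min\{\nu,W\}=\mathcal{O}(n^{\psi+\beta})$, then
\begin{equation}\label{eq:stated}
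\nn{\hat f_n-f_0}=\OP\Bigg(\max\Bigg\{a_n,\ \sqrt{\frac{n^{\psi+\beta}\log(n^{\psi+\beta}\log n)}{n}},\ \sqrt{\frac{n^{\psi+\beta}\log(n\log n)}{n}}\Bigg\}\Bigg).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Equation \eqref{eq:stated} is the conclusion of Theorem~3 of \cite{thakur}. The hypothesis on $\zeta_n$ there is a minimum of $a_n^2$ and two other terms, so it implies ours. That paper does not say whether $\nu$ may depend on $n$, and we treat both readings.

If $\nu$ is a constant, Theorem~\ref{thm:rate} gives the whole statement. This reading is restrictive: the signs of networks describe all half-spaces, so $\nu>q$ whenever the input space has interior points.

If $\nu$ grows, the bound by $W$ is still available. For the shared class and constant $K$, the estimation error in \eqref{eq:fast} is of order at most $\{(r^2+r\Gamma_n)\log n/n\}^{1/2}$. This is the bound displayed at the end of Appendix~C of \cite{thakur}, just before the term $r^2$ is dropped, and it gives \eqref{eq:stated} when $\beta\le\psi$. We now show that the term $r^2$ cannot be dropped in general.

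\subsubsection{Sharpness of the Rate}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p=1$, and let all responses and covariates be independent uniform signs, so that $f_0=0$ and $K=\sigma=1$. For large $n$ take
\[
V_1=V_2=9,\qquad\lambda_n=\sqrt n,\qquad\Gamma_n=\lceil n^{1/50}\rceil,\qquad M=\lfloor q/3\rfloor,\qquad r=8\binom M2 .
\]
Let $\hat f_n$ minimize $\Ln$ over the shared or the unshared class, and take $\pi_{r,n}f_0=0$, so that $a_n=\zeta_n=0$. Then for some $c>0$,
\begin{equation}\label{eq:lower}
P\Big(\nn{\hat f_n-f_0}^2\ge\frac{c\,W}{n\log n}\Big)\to1 .
\end{equation}
Conditions (A2.1)--(A2.3) hold with $\psi=0.025$, $\beta=0.045$, a fixed $C$ and a growing $\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In this example $W\ge r^2\asymp n^{0.08}$, while $\psi+\beta=0.07$. So \eqref{eq:stated} is false if $\nu$ is unrestricted, and the bound \eqref{eq:fast} is attained up to a factor of order $\log n$ for both classes.

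\section{Results and Discussion}\label{sec:result}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The only result quoted in the proof of Theorem~\ref{thm:conv} is Hoeffding's inequality. The same is true of the bound by $W$ in Theorem~\ref{thm:rate}. The bound by $\nu$ also uses the Sauer--Shelah lemma. We know two standard routes that are shorter than that of \cite{thakur,shen}, and our proof borrows from both.

The first route uses the norms of the weights \cite{bartlett,bm,golowich}. In its shortest form, one symmetrizes, passes to extreme points and applies a contraction inequality at every layer, and ends with a maximal inequality. This bounds the squared estimation error by $n^{-1/2}$ up to logarithms. That is better than \eqref{eq:slow}, but it does not give \eqref{eq:stated} when $\psi+\beta<1/2$. We keep only the first passage to extreme points. After it, (A2.1) leaves so few weights that they can be rounded, and symmetrization and contraction are not needed.

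The second route covers the whole class at a single scale \cite{barron,schmidt,li}. It is the closest precedent for Theorem~\ref{thm:rate}, whose proof is a pared-down version of it. (Those papers also bound the error at new inputs, which is not at issue here.) Counting all the weights does not give Theorem~\ref{thm:conv}, because $W/n$ can diverge under (A2.1). By stating Lemma~\ref{lem:main} for an arbitrary set of vectors, we can apply it to the units as well as to the networks, and one lemma replaces the two routes.

Three further ideas are borrowed. Letting the quadratic term of the loss absorb the noise, without splitting the class into shells, is the principle of \cite{lrs}. Our choice of the shortest vector in each cell serves the same purpose as the zero vector added to the cover there. Counting rounded function values by the VC dimension is standard \cite[Chapter~12]{ab}. Identity \eqref{eq:gate} in the proof of Theorem~\ref{thm:sharp} adapts the four-node multiplication gate of \cite{ltr}. Related lower bounds for least squares over ReLU networks appear in \cite{fgz}.

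\subsection{Consistency for Unbounded Errors and Inputs}

Consistency under (A2.1) remains true if the two boundedness conditions in Assumption~\ref{ass:model} are replaced by uniformly bounded second moments. By Markov's inequality, \eqref{eq:large} then fails with probability $\mathcal{O}(q/n)\to0$. Put $T=\log n$, and let $\epsilon_t'$ be $\epsilon_t\mathbf{1}\{|\epsilon_t|\le T\}$ minus its conditional mean given $Z_t$. Then $|\epsilon'_t|\le2T$ and $E|\epsilon_t-\epsilon_t'|\le2\sigma^2/T$. Inequality \eqref{eq:uniform} below does not use $K\le2V_2$. Applied to $\epsilon'$ with $K=2T$, it gives $\sup_{f\in\F}|\ip{\epsilon'}{f}|\to0$ in probability. Since $|f|\le V_2$, we also have $E\sup_{f\in\F}|\ip{\epsilon-\epsilon'}{f}|\le2V_2\sigma^2/T\to0$. Consistency now follows from \eqref{eq:basic}.

\section{Conclusion}

One uniform form of Hoeffding's inequality gives both main results on the localized 2-DNN. Applied to a single unit, it gives consistency for the whole range $\psi+\beta<1$. Applied to the network, it gives the rate of \cite{thakur} for constant $\nu$, and a corrected rate when $\nu$ grows. The limitations are those of the original setting. The error is measured at the observed inputs, and the approximation error is assumed to vanish. The replicates must be independent, and the errors must be centered given the neighboring responses, which can fail in a simultaneous autoregression.

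\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\begin{proof}
A function that is measurable in the data and continuous in a parameter from a compact subset of $\R^W$ has a measurable minimizer \cite[Lemma~2]{jennrich}. Apply this to $\Ln$ as a function of the weights.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

In this appendix and the next we condition on $Z_1,\dots,Z_n$. The errors are then independent, centered and bounded by $K$. For such variables, Hoeffding's inequality \cite[Theorem~2]{hoeffding} states that for every fixed $g\in\R^n$ and $x>0$,
\begin{equation}\label{eq:hoeffding}
P\big(|\ip{\epsilon}{g}|>x\nn{g}\big)\le2\exp\{-nx^2/(2K^2)\}.
\end{equation}
A \emph{cell} is a nonempty subset of $\R^n$ of diameter at most $1/n$ in the norm $\nn{\cdot}$.

\begin{lemma}\label{lem:main}
Let $m\ge1$, and let $G\subset\R^n$ be a fixed union of at most $n^{9m}$ cells. With probability at least $1-2/n$,
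\[
|\ip{\epsilon}{g}|\le\kappa(m)\nn{g}+K/n\qquad\text{for all }g\in G .
\]
\end{lemma}
\begin{proof}
In the closure of each cell choose a vector $\bar g$ of least norm. By \eqref{eq:hoeffding}, all these vectors satisfy $|\ip{\epsilon}{\bar g}|\le\kappa(m)\nn{\bar g}$, except with probability at most $n^{9m}\cdot2n^{-10m}\le2/n$. Every $g$ in the cell of $\bar g$ has $\nn{\bar g}\le\nn{g}$ and, by Cauchy--Schwarz, $|\ip{\epsilon}{g-\bar g}|\le K/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\U$ consist of all units and the constant function $1$.

\step{1}{Round the weights.}
All weights lie in $[-n,n]$. Split this interval into $8n^6\le n^9$ pieces of length $h=1/(4n^5)$. Consider two networks whose corresponding weights lie in the same pieces. Since $\tanh$ is $1$-Lipschitz and bounded by $1$, \eqref{eq:large} shows that at each $Z_t$ their first-layer nodes, their units and their outputs differ by at most
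\[
(1+qn)h\le2n^2h,\qquad(r+1)h+V_2\cdot2n^2h\le3n^3h,\qquad(r+1)h+V_2\cdot3n^3h\le4n^4h=\frac1n,
\]
respectively. So $\F$ is a union of at most $n^{9W}$ cells. A unit has $w-1$ weights, so in the same way $\U$ is a union of at most $n^{9(w-1)}+1\le n^{9w}$ cells.

\step{2}{Pass to one unit.}
Apply Lemma~\ref{lem:main} to $\U$, whose elements have norm at most $1$. Since $\sum_i|\vartheta_i|\le V_2$, with probability at least $1-2/n$,
\begin{equation}\label{eq:uniform}
\sup_{f\in\F}|\ip{\epsilon}{f}|\le V_2\sup_{u\in\U}|\ip{\epsilon}{u}|\le V_2\big(\kappa(w)+K/n\big).
\end{equation}

\step{3}{Compare the losses.}
Substituting \eqref{eq:model} into $\Ln(\hat f_n)\le\Ln(\pi_{r,n}f_0)+\zeta_n$ gives
\begin{equation}\label{eq:basic}
\nn{\hat f_n-f_0}^2\le a_n^2+\zeta_n+2\ip{\epsilon}{\hat f_n-\pi_{r,n}f_0}.
\end{equation}
Together with \eqref{eq:uniform}, this proves \eqref{eq:slow}. Under (A2.1) we have $w=o(n^{\psi+\beta})$ and $KV_2\le2V_2^2=o(\log n)$. Since $\psi+\beta<1$, the last term of \eqref{eq:slow} tends to zero.
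\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Put $m=\min\{\nu,W\}$, $\kappa=\kappa(m)$ and $x=\nn{\hat f_n-f_0}$.

\step{1}{Round the values.}
The Sauer--Shelah lemma \cite{sauer,shelah} implies that a class of sets of VC dimension $\nu$ cuts at most $(N+1)^\nu$ different subsets out of $N$ points. Apply it to the subgraphs of $\F$ and the points $(Z_t,j/n)$, where $t\le n$ and $j$ is an integer with $-n^2\le j<n^2$. Since $|f|\le V_2\le n$, the subset cut out by $f$ determines $\lceil nf(Z_t)\rceil$ for every $t$. So $\F$ is a union of at most $(2n^3+1)^\nu\le n^{9\nu}$ cells. Combined with Step-1 of Appendix~\ref{app:conv}, this shows that $n^{9m}$ cells suffice.

\step{2}{Complete the square.}
Apply Lemma~\ref{lem:main} to the translate $\F-f_0$, which contains $\hat f_n-f_0$ and $\pi_{r,n}f_0-f_0$. With probability at least $1-2/n$, \eqref{eq:basic} gives $x^2\le a_n^2+\zeta_n+2\kappa(x+a_n)+4K/n$, that is,
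\[
(x-\kappa)^2\le(a_n+\kappa)^2+\zeta_n+4K/n .
\]
Taking square roots proves \eqref{eq:fast}. Both logarithms in \eqref{eq:stated} are of order $\log n$, so \eqref{eq:stated} follows when $K^2m=\mathcal{O}(n^{\psi+\beta})$. This includes constant $\nu$, because $K^2\le4V_2^2=o(\log n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
We construct a network that lowers the loss by an amount of order $W/n$. Lemma~\ref{lem:main} then forces the minimizer to be large. In this proof the inputs are random, the input space is $\{\pm1\}^q$, and $|b|$ is the Euclidean norm.

\step{1}{Fit the noise by a polynomial.}
Choose three disjoint blocks of $M$ input coordinates, and put $k=\binom M2$, so that $r=8k$. Let $\chi_1,\dots,\chi_k$ be the products of two distinct coordinates of the first block, and $\omega_1,\dots,\omega_k$ those of the second. In the unshared case, let $\xi_l$ run over the coordinates of the third block. In the shared case, use only $\xi_1=1$. Let $\Phi$ be the vector of all products $\chi_i\omega_j\xi_l$. Its entries are distinct monomials in independent signs, so they are orthonormal. Their number $D$ is $k^2M$ or $k^2$. In both cases $D\asymp W$ and $D\le M^5=\mathcal{O}(n^{1/10})$.

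Put $\hat b=n^{-1}\sum_t\epsilon_t\Phi(Z_t)$ and $S=n^{-1}\sum_t\Phi(Z_t)\Phi(Z_t)^\top$. Then
\[
n^2|\hat b|^2=nD+2\sum_{s<t}\epsilon_s\epsilon_t\,\Phi(Z_s)^\top\Phi(Z_t).
\]
The summands are uncorrelated, with mean $0$ and variance $D$, so $|\hat b|^2=(1+o_P(1))D/n$. In the Frobenius norm, $E\lVert S-I\rVert_F^2\le D^2/n\to0$. Therefore
\begin{equation}\label{eq:gain}
\Ln(0)-\Ln(\hat b^\top\Phi)=2|\hat b|^2-\hat b^\top S\hat b=(1+o_P(1))\,D/n .
\end{equation}

\step{2}{Imitate the polynomial by a network.}
Let $\phi(\tau)=\tanh(\tau+2)+\tanh(\tau-2)-2\tanh\tau$. For $x,y\in\{\pm1\}$ and real $\tau$,
\begin{equation}\label{eq:gate}
\sum_{\alpha,\alpha'\in\{\pm1\}}\alpha\alpha'\tanh(\alpha x+\alpha'y+\tau)=xy\,\phi(\tau).
\end{equation}
The function $\phi$ is odd, so $\phi(\tau)=\gamma\tau+\mathcal{O}(|\tau|^3)$ with $\gamma=-2\tanh^22$. Both $|\gamma|$ and $|\phi(1)|=3\tanh1-\tanh3$ exceed $1$.

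Let $b\in\R^D$ satisfy $\rho:=k^2\sqrt M\,|b|\le1$, and note that $k^2\sum_l|b_{ijl}|\le\rho$. Put $\tau_{ij}=\sum_lb_{ijl}\xi_l$ and
\[
f_b=\frac1k\sum_{i=1}^k\chi_i\,\phi(v_i),\qquad
v_i=\begin{cases}
(k/\gamma)\sum_j\omega_j\tau_{ij}&\text{(shared)},\\[2pt]
(1/k)\sum_j\omega_j\,\phi(k^2\tau_{ij}/\gamma^2)&\text{(unshared)}.
\end{cases}
\]
In both cases $v_i=(k/\gamma)\sum_j\omega_j\tau_{ij}+\mathcal{O}(\rho^3)$ and $v_i=\mathcal{O}(\rho)$. Hence, uniformly on $\{\pm1\}^q$ and with an absolute constant,
\begin{equation}\label{eq:imitate}
f_b=b^\top\Phi+\mathcal{O}(\rho^3).
\end{equation}

We check that $f_b\in\F$. By \eqref{eq:gate} with $\tau=1$, each $\chi_i$ and each $\omega_j$ is a combination of four first-layer nodes with coefficients $\pm1/\phi(1)$. In the unshared case, \eqref{eq:gate} also writes $\omega_j\phi(k^2\tau_{ij}/\gamma^2)$ as a signed sum of four first-layer nodes. The weights of each of these nodes have $\ell_1$ norm at most $3$. In both cases $v_i$ is thus a combination of $4k$ nodes with coefficients at most $1/k$ in absolute value. By \eqref{eq:gate} with $y=1$, $f_b$ is a combination of the $4k$ functions $\tanh(\alpha\chi_i+\alpha'+v_i)$ with coefficients $\pm1/k$. Each of them is a unit, since it uses $4+4k\le r$ nodes and its weights have $\ell_1$ norm at most $4+1+4=9$. In the shared case, the same $8k=r$ nodes serve all the units.

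\step{3}{Bound the minimizer from below.}
For $b=\hat b$ we have $\rho=\OP(M^7n^{-1/2})$, so $\rho^3=\OP(n^{21/50-3/2})=o_P(1/n)$. By \eqref{eq:gain} and \eqref{eq:imitate}, with probability tending to one,
\[
2\ip{\epsilon}{\hat f_n}\ge\Ln(0)-\Ln(\hat f_n)\ge\Ln(0)-\Ln(f_{\hat b})\ge\frac{D}{2n}.
\]
Lemma~\ref{lem:main}, applied to $\F$ with $m=W$, bounds the left side by $2\kappa(W)\nn{\hat f_n}+2/n$. Since $D\to\infty$, we get $\nn{\hat f_n}\ge D/(5n\kappa(W))$ with probability tending to one. As $D\asymp W$, this proves \eqref{eq:lower}.

\step{4}{Check the conditions.}
(A2.1) holds because $\Gamma_n\asymp n^{0.02}$ and $r\asymp n^{0.04}$. (A2.2) holds because $|f|\le9$ and the input space is finite.

For (A2.3), choose $D$ inputs at which the vectors $\Phi(z)$ are linearly independent. The functions $b^\top\Phi$ take every pattern of strict signs there. By \eqref{eq:imitate}, so do the networks $f_b$ once $b$ is scaled down. Hence $\nu\ge D\asymp W$.

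Now give $\R^W$ the norm equal to the largest $\ell_1$ norm of the weights entering one node, bias included. The admissible weights form the ball of radius $9$. The layer by layer estimate of Appendix~\ref{app:conv} shows that the map from weights to networks is Lipschitz in the supremum norm, with constant $1+9(1+9)=91$. By comparison of volumes, the ball is covered by $(1+18/\delta)^W$ balls of radius $\delta$. Taking $\delta=\varphi/91$ gives $\log\mathcal{N}(\varphi,\F,\lVert\cdot\rVert_\infty)\le1638\,W/\varphi$, and the left side vanishes for $\varphi>9$. Since $W=\mathcal{O}(\nu)$ and $d\ge1$, (A2.3) holds with a fixed $C$ for the supremum norm, and hence also for $\nn{\cdot}$.
\end{proof}

\end{document}
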